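\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\vc}[1]{\mathbf{#1}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\xiv}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Ac}{\mathcal{A}}
\newcommand{\Ec}{\mathcal{E}}
\newcommand{\Mc}{\mathcal{M}}
\newcommand{\Rc}{\mathcal{R}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\nrm}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tiv}{\sigma_{\rm tiv}^2}
\newcommand{\piv}{\sigma_{\rm pr}^2}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\pricer}{\textsc{PriCER}}

\begin{document}
\title{Minimax-Optimal Private Mean Estimation by Relaying over Intermittently-Connected Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
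\maketitle

\begin{abstract}
We study the estimation of the mean of $n$ private vectors in a ball of radius $R$ in $\Real^d$. The nodes get one round of peer-to-peer transmissions and one round of transmissions to a server, and every link may fail. Saha, Seif, Yemini, Goldsmith and Poor bounded the mean-squared error (MSE) of one algorithm for this task, \pricer. We determine the smallest MSE of \emph{any} protocol on \emph{every} network, within a universal constant factor. The result allows individual Gaussian privacy budgets on the links and at the server, each either infinite or at most $\sqrt d/2$. The optimal MSE is given by a convex program of which \pricer{} is one feasible point, and it is attained without acknowledgements or pre-shared keys. For Erd\H{o}s--R\'enyi networks with linearly many relays, budget $\mu$, and $\lambda$ expected routes from a node to the server, we solve the program. The optimal MSE is of order $R^2\min\{1,\,d(1+n\lambda e^{-\lambda})/(\mu n)^2\}$, and a polynomial-time protocol attains it. The accuracy of a trusted server is therefore reachable exactly when $\lambda\ge\log n+\log\log n-O(1)$. Near this threshold, \pricer{} is worse by a factor of order at least $n/\log n$, whatever its parameters.
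\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{veraging} vectors held by many nodes is the basic communication step of federated learning. In a wireless network, a node may be unable to reach the parameter server (PS) when the average is due. Collaborative relaying \cite{yemini} gives each vector several chances to arrive: the nodes first transmit to their neighbors, which then transmit to the PS. This also exposes the data to the neighbors.

Saha \emph{et al.} \cite{saha} formulated the resulting tradeoff and proposed \pricer, in which every link carries a scaled copy of the sender's vector plus independent Gaussian noise. Their main estimate \cite[Thm.~1]{saha} bounds the MSE of \pricer{} by a topology-induced variance plus a privacy-induced variance, and they tune the weights and noise levels under a privacy constraint on each link. This is an upper bound for one family of algorithms. It leaves open what error the network itself forces.

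Correlated noise is known to outperform independent noise in other models. Vithana \emph{et al.} \cite{vithana} optimize correlated Gaussian noise against dropouts, and Pathegama \emph{et al.} \cite{pathegama} match the cost of a trusted server under pure differential privacy (DP). In both works the correlated randomness is in place before the data are sent. The protocol of Sabater \emph{et al.} \cite{sabater} builds it over many gossip rounds, with senders that detect failed deliveries. The secure aggregation schemes of \cite{liang,li} tolerate failures in relay networks using pre-shared masks and reports of which transmissions succeeded. None of these resources is available in the model of \cite{saha}. A node makes its last transmission without knowing who heard its first, so it does not know which masks to cancel.

On the converse side, Gaussian mechanisms are near-optimal for linear queries and for unbiased mean estimation at a trusted server \cite{edmonds,nikolov}. For a graph of trust relations with reliable communication, Ghazi \emph{et al.} \cite{ghazi} give upper and lower bounds that can differ by a factor of order $\sqrt n$. We know of no earlier characterization of the error of private relaying over failing links.

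Our proofs use several known ideas. Additive splitting of inputs is classical \cite{ishai} and is applied to graph neighborhoods in \cite{ghazi}. That a server may evaluate a one-shot protocol on subsets of its messages is familiar from ad hoc private simultaneous messages \cite{beimel}. Weights that depend on the observed sample, and the semidefinite bound on their worst-case error, are due to Chen, Valiant and Valiant \cite{chen}. Our converse uses Gaussian rounding \cite{briet}, the covariance decomposition of Kela \emph{et al.} \cite{kela}, and a correlation test in the spirit of fingerprinting \cite{bun}.

\subsection{Main Contributions}

\begin{itemize}
\item We extend the MSE bound of \cite{saha} to a class of protocols whose weights and noise depend on the realized links, although no sender knows them (Thms.~\ref{thm:error} and \ref{thm:privacy}).
\item Our main result, Thm.~\ref{thm:main}, shows that the optimized bound is within a factor $80$ of the minimax MSE on every network. The converse covers nonlinear and biased protocols with messages of any length.
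\item We give a polynomial-time protocol that leaks nothing on any single link. It has the error of a trusted server whenever the working links connect the nodes and every blocked node has two routes (Thm.~\ref{thm:keys}).
\item We find the minimax MSE on the Erd\H{o}s--R\'enyi topology of \cite{saha}. The cost of intermittency falls from order $1/\lambda$ for \pricer{} to order $\lambda e^{-\lambda}$, and no protocol does better (Thm.~\ref{thm:er}).
\end{itemize}

These gains have a price. Our messages are longer than those of \pricer, exponentially so in the general construction. A relay must also tell its senders apart, so we do not provide the over-the-air anonymity studied in \cite{saha}.

\subsection{Paper Organization}

\S\ref{sec:model} describes the model and the general protocol. Its error and privacy are treated in \S\ref{sec:error} and \S\ref{sec:privacy}. \S\ref{sec:opt} contains the optimality theorem, the polynomial-time protocol and the Erd\H{o}s--R\'enyi rate, and \S\ref{sec:concl} concludes. The proofs are in the appendices.

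\section{System model for private relaying}\label{sec:model}

Node $i\in[n]$ holds $\x_i\in\Real^d$ with $\|\x_i\|\le R$. The PS outputs an estimate $\hat\x$ of $\bar\x=\frac1n\sum_i\x_i$. The MSE of a protocol is the supremum of $\E\|\hat\x-\bar\x\|^2$ over the data.

\subsection{Communication model}

The link from node $i$ to node $j$ works if $\tau_{ij}=1$, and the uplink of node $j$ works if $\tau_j=1$. We set $\tau_{ii}=1$. These $0/1$ variables have a known joint law, which may be arbitrary. In the \emph{Bernoulli model} of \cite{saha} they have means $p_{ij}$ and $p_j$ and are independent, except that $\tau_{ij}$ and $\tau_{ji}$ may be positively correlated.

In a \emph{two-stage protocol}, the nodes have private seeds $\omega_i$, independent of each other and of the links. First, node $i$ sends to each $j\ne i$ a message $M_{ij}$ computed from $(\x_i,\omega_i)$. Node $j$ hears the set $\Rc_j=\{i:\tau_{ij}=1\}$. It then sends to the PS this set and a message $Y_j$ computed from $\Rc_j$, $(\x_j,\omega_j)$ and the messages it received. With $\Sc=\{j:\tau_j=1\}$, the PS observes $(Y_j)_{j\in\Sc}$ and the \emph{pattern}
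\[
v=\big(\Sc,(\Rc_j)_{j\in\Sc}\big).
\]
Only patterns of positive probability are considered, and we write $\Sc(v)$ and $\Rc_j(v)$ for the parts of $v$. The \emph{routes} of node $i$ are the elements of
\[
N_i(v)=\{j\in\Sc(v): i\in\Rc_j(v)\}.
\]
A node in $\Sc(v)$ is one of its own routes. The \emph{graph of $v$} has as vertices the nodes with at least one route, and joins each of them to its routes. Its connected components are the \emph{clusters} of $v$.

\subsection{Privacy model}

All parties are honest but curious. An observation is \emph{$\mu$-private for node $i$} if, for any two values of $\x_i$ and any fixed values of the other data, its two laws are the images of $\mathcal N(0,1)$ and $\mathcal N(\mu,1)$ under a common randomized map. This is Gaussian DP \cite{dong}. It is preserved by post-processing, and it bounds the Kullback--Leibler (KL) divergence of the two laws by $\mu^2/2$. If $\vc n$ is Gaussian with covariance $K\otimes I_d$, then
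\begin{equation}\label{eq:gauss}
w\otimes\x_i+\vc n\ \text{ is $\mu$-private}\iff \mu^2K\succeq4R^2ww^\top,
\end{equation}
since both sides say that $w$ lies in the range of $K$ and $4R^2w^\top K^+w\le\mu^2$.

We are given budgets in $[0,\infty]$, where $\infty$ means no constraint, and we impose two requirements.
\begin{itemize}
\item \textbf{Local privacy:} for each $i$ and $J\subseteq[n]\setminus\{i\}$, the tuple $(M_{ij})_{j\in J}$ is $\mu_{i,J}$-private for $i$.
\item \textbf{Central privacy:} for each $i$ and each pattern $v$, the tuple $(Y_j)_{j\in\Sc(v)}$ produced under $v$ is $\mu_{i,v}$-private for $i$.
\end{itemize}
Let $\Ec^*$ be the infimum of the MSE over all two-stage protocols that meet them.

The constraints in \cite[\S V]{saha} are the case $\mu_{i,\{j\}}=\epsilon_{ij}/\sqrt{2\log(1.25/\delta_{ij})}$, with all other budgets infinite. Larger sets $J$ model an eavesdropper on several links. Since $\mu_{i,v}$ may depend on $v$, rare patterns can be exempted, as they are in \cite[Thm.~5]{saha}.

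\subsection{Pattern-coded relaying for mean estimation}

The nodes prepare a separate masked summation for every cluster that might occur. A \emph{slot} is a pair $a=(v,C)$, where $C$ is a cluster of the pattern $v$. A \emph{design} gives each node $i$ a vector $w_i$ and a positive semidefinite matrix $K_i$. Both are indexed by slots and vanish outside the slots with $i\in C$. Put $K=\sum_iK_i$. We write $w_i(v)$ for $w_i(v,C)$, where $C$ is the cluster of $v$ containing $i$, and set $w_i(v)=0$ if $i$ has no route.

Shares live in the torus $(\Real/B\mathbb Z)^d$, for a large modulus $B$. To \emph{lift} an element is to take its representative in $[-B/2,B/2)^d$.

\begin{algorithm}[H]
\caption{Pattern-coded relaying, Stage 1: Local aggregation}\label{alg:1}
\begin{algorithmic}
\State Node $i$ draws a centered Gaussian vector $(\vc n_i(a))_a$ with covariance $K_i\otimes I_d$.
\For{each slot $a=(v,C)$, with fresh randomness for the shares}
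\State Each $i\in C$ sets $\vc u_i(a)=w_i(a)\x_i+\vc n_i(a)$.
\State It draws $(\vc s_{ij}(a))_{j\in N_i(v)}$ uniformly subject to $\sum_j\vc s_{ij}(a)=\vc u_i(a)\bmod B$, and sends $\vc s_{ij}(a)$ to $j$.
\State Each $j\in C\cap\Sc(v)$ that heard exactly the set $\Rc_j(v)$ sends $\vc y_j(a)=\sum_{i\in\Rc_j(v)}\vc s_{ij}(a)$ to the PS.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{Pattern-coded relaying, Stage 2: Global aggregation}\label{alg:2}
\begin{algorithmic}
\State For each cluster $C$ of the realized pattern $v$, the PS lifts $\sum_{j\in C\cap\Sc(v)}\vc y_j(v,C)$.
\State It outputs the sum of these lifts.
\end{algorithmic}
\end{algorithm}

\section{Estimation error analysis}\label{sec:error}

Let $\Delta(v)=(w_i(v)-1/n)_{i\in[n]}$, and let $\mathcal G$ be the set of $n\times n$ positive semidefinite matrices with unit diagonal.

\begin{theorem}\label{thm:error}
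For every design, the MSE of Algs.~\ref{alg:1} and \ref{alg:2} tends, as $B\to\infty$, to a limit that is at most $\tiv(w)+\piv(K)$. The \textbf{topology-induced variance} and the \textbf{privacy-induced variance} are
\begin{equation}\label{eq:variances}
\tiv(w)=R^2\max_{\Gamma\in\mathcal G}\E\big[\Delta(v)^\top\Gamma\Delta(v)\big],\qquad
\piv(K)=d\,\E\sum_{C}K\big((v,C),(v,C)\big),
\end{equation}
where $v$ is the random pattern and $C$ runs over its clusters.
\end{theorem}

The proof is in App.~\ref{app:error}. Given the weights $\alpha_{ij}\ge0$ and the independent noises $\vc n_{ij}\sim\mathcal N(0,\sigma_{ij}^2I_d)$ of \pricer, the design
\begin{equation}\label{eq:pricer}
\vc u_i(v,C)=\frac1n\sum_{j\in N_i(v)}(\alpha_{ij}\x_i+\vc n_{ij}),\qquad i\in C,
\end{equation}
reproduces its estimate. For this design Thm.~\ref{thm:error} implies \cite[Thm.~1]{saha}, with one correction. With $S_i=\sum_jp_jp_{ij}\alpha_{ij}$, the bias term $(\sum_i(S_i-1))^2$ stated there should be replaced by $(\sum_i|S_i-1|)^2$. To see that a correction is needed, take $n=2$, perfect links, no noise, $\alpha_{11}=2$ and all other weights zero. The uncorrected bound is $0$, but the error equals $R^2$ when $\x_2=-\x_1$ has norm $R$.

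\section{Privacy analysis}\label{sec:privacy}

An eavesdropper on the links from $i$ to $J$ can read $\vc u_i(a)$ for the slots in
\[
\Ac_{i,J}=\{(v,C): i\in C,\ N_i(v)\subseteq J\}.
\]
The PS can read more slots than it uses, because it may ignore some uplinks. Under the pattern $v'$, it can read $\sum_i\vc u_i(a)$ for the slots in
\[
\Ac_{v'}=\{(v,C): j\in\Sc(v')\text{ and }\Rc_j(v')=\Rc_j(v)\text{ for all }j\in C\cap\Sc(v)\}.
\]
App.~\ref{app:privacy} shows that nothing else leaks, which gives the following guarantee.

\begin{theorem}\label{thm:privacy}
\textbf{[Local and central privacy]} For every $B$, Algs.~\ref{alg:1} and \ref{alg:2} meet the privacy requirements if, for all finite budgets,
\begin{align}
\mu_{i,J}^2\,K_i&\succeq4R^2w_iw_i^\top\quad\text{on }\Ac_{i,J},\label{eq:local}\\
\mu_{i,v}^2\,K&\succeq4R^2w_iw_i^\top\quad\text{on }\Ac_{v}.\label{eq:central}
\end{align}
Here ``on $\Ac$'' refers to the principal submatrices indexed by $\Ac$.
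\end{theorem}

\section{Privacy-constrained weight and covariance optimization}\label{sec:opt}

The best design solves the convex program
\begin{equation}\label{eq:opt}
\OPT=\inf\big\{\tiv(w)+\piv(K):\ \text{the design satisfies \eqref{eq:local} and \eqref{eq:central}}\big\}.
\end{equation}
Whenever \pricer{} meets the budgets, the design \eqref{eq:pricer} is feasible (App.~\ref{app:privacy}). Our main theorem says that no protocol of any kind can beat \eqref{eq:opt} by more than a constant factor.

\begin{theorem}\label{thm:main}
\textbf{[Minimax MSE of every network]} Suppose that every finite budget is at most $\sqrt d/2$. Then for all $n$, $d$, $R$ and every law of the links,
\[
\tfrac1{80}\,\OPT\ \le\ \Ec^*\ \le\ \OPT .
\]
If $d\to\infty$ and the largest finite budget is $o(\sqrt d)$, then $80$ can be replaced by $3+2\sqrt2+o(1)$.
\end{theorem}

The hypothesis holds in every dimension for the budgets of \cite{saha} with $\epsilon_{ij}\le1$ and $\delta_{ij}\le0.1$, and it allows fully trusted links. The proof, in App.~\ref{app:main}, turns an arbitrary protocol into a feasible design. It also applies to protocols that satisfy only $(\epsilon,\delta)$-DP.

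\begin{corollary}\label{cor:dp}
Replace each finite budget by an $(\epsilon,\delta)$-DP requirement, with a common $\delta>0$ and an individual $\epsilon\le1/4$ such that $\delta\le\epsilon^4/(3d)^2$. Compute $\OPT$ with the budgets $\epsilon/\sqrt{2\log(1.25/\delta)}$. Then the minimax MSE lies between $\OPT/(640\log(1.25/\delta))$ and $\OPT$.
\end{corollary}

\subsection{Key alignment for polynomial-time relaying}

The number of slots is in general exponential. For an efficient protocol we would like all nodes to mask their data with one zero-sum key, but they have no way to agree on it. Instead, each relay uses its own key and reports its \emph{differences} from the keys it has heard. The PS can then convert all messages to a common key that it never learns.

Fix a set $\Mc$ of $m\ge1$ key holders that contains every node whose uplink can work. Fix $\mu,\rho>0$ and put
\[
\sigma_*=2R/\mu,\qquad \sigma^2=(1+\rho)\sigma_*^2/n,\qquad \sigma_{\rm key}^2=(1+1/\rho)\,m\sigma_*^2 .
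\]
Let $j_b$ be the $b$th binary digit of $j-1$, for $1\le b\le\lceil\log_2n\rceil$. For a set $H\subseteq\Mc$ that is connected in the graph of the pattern, call a node \emph{usable} if it lies in $H\cap\Sc$ or has two routes in $H$.

\begin{algorithm}[H]
\caption{Key alignment}\label{alg:3}
\begin{algorithmic}
\State \textbf{Stage 1.} Node $i$ sets $\vc z_i=\x_i+\mathcal N(0,\sigma^2I_d)$. For each $b$ it draws a uniform $\vc s_{i,b,0}$, sets $\vc s_{i,b,1}=\vc z_i-\vc s_{i,b,0}\bmod B$, and sends $\vc s_{i,b,j_b}$ to each $j\neq i$.
\State Each $l\in\Mc$ draws a centered Gaussian key $\vc k_l=(\vc k_l(i))_{i\in[n]}$ with covariance $\sigma_{\rm key}^2(I_n-\one\one^\top/n)\otimes I_d$, and sends it to the other key holders.
\State \textbf{Stage 2.} Each $j\in\Mc$ sends $\vc k_l-\vc k_j$ for all $l\in\Rc_j\cap\Mc$. Modulo $B$, it also sends $\vc z_j+\vc k_j(j)$, and $\vc s_{i,b,j_b}+j_b\vc k_j(i)$ for all $b$ and all $i\in\Rc_j\setminus\{j\}$.
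\State \textbf{Decoding.} From the pattern, the PS chooses a connected $H\subseteq\Mc$ and weights $w_i$ on the usable nodes that sum to $1$. With $\bar{\vc k}$ the average key of $H$, it outputs $\sum_iw_i(\vc z_i+\bar{\vc k}(i))$. On a chosen set $F$ of patterns it outputs $\vc 0$ instead.
\end{algorithmic}
\end{algorithm}

A link carries $O(nd)$ numbers, and the uplink of node $j$ carries $O(nd|\Rc_j|)$. App.~\ref{app:keys} explains the decoding step and proves the following result.

\begin{theorem}\label{thm:keys}
\textbf{[Trusted-server accuracy]} On every network, Alg.~\ref{alg:3} meets the budgets $\mu_{i,\{j\}}=0$ and $\mu_{i,v}=\mu$. Let $P_{\rm out}$ be the probability that no connected $H\subseteq\Mc$ makes all nodes usable. With uniform weights, and with this event as $F$, its MSE as $B\to\infty$ is at most
\[
(1+\rho)\frac{4dR^2}{\mu^2n^2}+R^2P_{\rm out}.
\]
\end{theorem}

Here $\rho>0$ is arbitrary, and $4dR^2/(\mu n)^2$ is the MSE of the Gaussian mechanism at a trusted server with perfect links. For $\Mc=[n]$, there is no outage when the pattern has one cluster and every node outside $\Sc$ has two routes.

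\subsection{Minimax error over an Erd\H{o}s--R\'enyi topology}

We take the network of \cite[\S V-B]{saha}. This is the Bernoulli model with $p_{ij}=p$ for $i\ne j$, $p_j=q$ on a set $\Mc$ of $m$ relays, and $p_j=0$ elsewhere. A node outside $\Mc$ has $\lambda=mpq$ routes on average.

\begin{theorem}\label{thm:er}
\textbf{[Optimal rate and threshold]} Fix $q,\nu\in(0,1)$, let $m=\lfloor\nu n\rfloor$ with $n$ sufficiently large, and suppose that $\lambda\ge26$. Let $\mu_{i,v}=\mu\in(0,\sqrt d/2]$ and $\mu_{i,\{j\}}\in[0,\mu]$, with no constraint on larger sets of links. Then
\begin{equation}\label{eq:er}
\Ec^*=\Theta\Big(R^2\min\Big\{1,\ \frac{d}{\mu^2}\Big(\frac1{n^2}+\frac{\lambda e^{-\lambda}}{n}\Big)\Big\}\Big),
\end{equation}
and Alg.~\ref{alg:3} attains this order. If $\lambda-\log n-\log\log n\to\infty$, it attains $(1+o(1))\,4dR^2/(\mu n)^2$. In contrast, every instance of \pricer{} that meets the link budgets has MSE
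\begin{equation}\label{eq:pricerlb}
\Omega\Big(R^2\min\Big\{1,\ \frac{d}{\mu^2n\lambda}\Big\}\Big).
\end{equation}
All implied constants depend only on $q$ and $\nu$.
\end{theorem}

The proof is in App.~\ref{app:er}. Suppose that $d/\mu^2\le n$. Then \eqref{eq:er} has the order of the trusted-server error if and only if $\lambda\ge\log n+\log\log n-O(1)$. At $\lambda=2\log n$, the ratio of \eqref{eq:pricerlb} to \eqref{eq:er} is $\Omega(n/\log n)$. This holds even though \eqref{eq:pricerlb} asks no central privacy of \pricer, while Alg.~\ref{alg:3} provides it and leaks nothing on any single link.

\section{Conclusions}\label{sec:concl}

The convex program \eqref{eq:opt} gives, up to a universal constant, the minimax MSE of private two-stage relaying on every intermittently connected network. On Erd\H{o}s--R\'enyi networks, a logarithmic number of routes per node is necessary and sufficient for the accuracy of a trusted server, and key alignment reaches it in polynomial time. We do not know whether $O(\OPT)$ can be attained in polynomial time on all networks, or with messages as short as those of \pricer. Our model does not cover an adversary that sees both peer-to-peer links and uplinks, and our converse does not cover privacy that relies on keeping the pattern secret.

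\begin{thebibliography}{19}
\bibitem{yemini} M.~Yemini, R.~Saha, E.~Ozfatura, D.~G\"und\"uz, and A.~J. Goldsmith, ``Semi-decentralized federated learning with collaborative relaying,'' in \emph{Proc. IEEE ISIT}, 2022.
\bibitem{saha} R.~Saha, M.~Seif, M.~Yemini, A.~J. Goldsmith, and H.~V. Poor, ``Privacy preserving semi-decentralized mean estimation over intermittently-connected networks,'' arXiv:2406.03766, June 2024.
\bibitem{vithana} S.~Vithana, V.~R. Cadambe, F.~P. Calmon, and H.~Jeong, ``Correlated privacy mechanisms for differentially private distributed mean estimation,'' arXiv:2407.03289, 2024.
\bibitem{pathegama} M.~Pathegama, S.~Avasarala, V.~R. Cadambe, and J.~Ziani, ``Local differential privacy with correlated noise achieves central-DP optimal cost,'' arXiv:2605.30476, 2026.
\bibitem{sabater} C.~Sabater, S.~Ben Mokhtar, and J.~Ramon, ``Dropout-robust mechanisms for differentially private and fully decentralized mean estimation,'' \emph{Proc. Privacy Enhancing Technologies}, no.~2, pp.~472--498, 2026.
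\bibitem{liang} K.~Liang, S.~Li, M.~Ding, and Y.~Wu, ``Multi-server secure aggregation with unreliable communication links,'' arXiv:2304.07573, 2023.
\bibitem{li} Z.~Li, Y.~Zhao, X.~Zhang, and G.~Caire, ``On the fundamental limits of hierarchical secure aggregation with dropout and collusion resilience,'' arXiv:2603.19705, 2026.
\bibitem{edmonds} A.~Edmonds, A.~Nikolov, and J.~Ullman, ``The power of factorization mechanisms in local and central differential privacy,'' in \emph{Proc. STOC}, 2020.
\bibitem{nikolov} A.~Nikolov and H.~Tang, ``General Gaussian noise mechanisms and their optimality for unbiased mean estimation,'' arXiv:2301.13850, 2023.
\bibitem{ghazi} B.~Ghazi, R.~Kumar, P.~Manurangsi, and S.~Wang, ``Differential privacy on trust graphs,'' arXiv:2410.12045, 2024.
\bibitem{ishai} Y.~Ishai, E.~Kushilevitz, R.~Ostrovsky, and A.~Sahai, ``Cryptography from anonymity,'' in \emph{Proc. FOCS}, 2006.
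\bibitem{beimel} A.~Beimel, Y.~Ishai, and E.~Kushilevitz, ``Ad hoc PSM protocols: Secure computation without coordination,'' in \emph{Proc. EUROCRYPT}, 2017.
\bibitem{chen} J.~Y. Chen, G.~Valiant, and P.~Valiant, ``Worst-case analysis for randomly collected data,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{briet} J.~Bri\"et, F.~M. de~Oliveira~Filho, and F.~Vallentin, ``The positive semidefinite Grothendieck problem with rank constraint,'' in \emph{Proc. ICALP}, 2010.
\bibitem{kela} A.~Kela, K.~von Prillwitz, J.~{\AA}berg, R.~Chaves, and D.~Gross, ``Semidefinite tests for latent causal structures,'' arXiv:1701.00652, 2017.
\bibitem{bun} M.~Bun, J.~Ullman, and S.~Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. STOC}, 2014.
\bibitem{dong} J.~Dong, A.~Roth, and W.~J. Su, ``Gaussian differential privacy,'' \emph{J. Royal Statistical Society B}, vol.~84, pp.~3--37, 2022.
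\bibitem{sion} M.~Sion, ``On general minimax theorems,'' \emph{Pacific J. Math.}, vol.~8, pp.~171--176, 1958.
\bibitem{dwork} C.~Dwork and A.~Roth, ``The algorithmic foundations of differential privacy,'' \emph{Found. Trends Theor. Comput. Sci.}, vol.~9, pp.~211--407, 2014.
\end{thebibliography}

\appendices

\section{Estimation error: Proof of Thm.~\ref{thm:error}}\label{app:error}

In the slot $(v,C)$ of the realized pattern, the PS obtains $\sum_{i\in C}\vc u_i(v,C)$ modulo $B$. Lifting recovers each coordinate of absolute value below $B/2$, and never increases the absolute value of a coordinate. The sum is Gaussian with bounded mean. So, as $B\to\infty$, the output converges in $L^2$, uniformly in the data, to a vector $\hat\x$ with
\[
\hat\x-\bar\x=\sum_i\Delta_i(v)\x_i+\sum_C\sum_{i\in C}\vc n_i(v,C).
\]
Given $v$, the noise terms are centered and belong to distinct nodes, so they contribute $\piv(K)$. The Gram matrix of the vectors $\x_i/R$ becomes an element of $\mathcal G$ after adding a nonnegative diagonal matrix. Hence the first sum contributes at most $\tiv(w)$. \qed

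For the design \eqref{eq:pricer} in the Bernoulli model, $\piv=\frac d{n^2}\sum_{i,j}p_jp_{ij}\sigma_{ij}^2$ and $\E\Delta_i=(S_i-1)/n$. The covariances of the weights $w_i(v)$ are nonnegative, and $|\Gamma_{il}|\le1$. Therefore
\[
\tiv\le\frac{R^2}{n^2}\Big[\operatorname{Var}\Big(\sum_{i,j}\tau_j\tau_{ij}\alpha_{ij}\Big)+\Big(\sum_i|S_i-1|\Big)^2\Big].
\]
Expanding the variance gives the first three sums in \cite[Thm.~1]{saha}.

\section{Local and central privacy: Proof of Thm.~\ref{thm:privacy}}\label{app:privacy}

Condition on all the vectors $\vc u_i(a)$. The shares of different slots are then independent. We use the fact that if a tuple of torus elements is uniform subject to its sum, then every proper subtuple is uniform, whatever the sum.

\textbf{Local privacy.} In a slot outside $\Ac_{i,J}$, the links from $i$ to $J$ carry either nothing or a proper subtuple of the shares of $i$. So $(M_{ij})_{j\in J}$ is a post-processing of $(\vc u_i(a))_{a\in\Ac_{i,J}}$. This vector is $\mu_{i,J}$-private by \eqref{eq:gauss} and \eqref{eq:local}.

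\textbf{Central privacy.} Fix a slot $a=(v,C)$, and consider the whole tuple $(\vc y_j(a))_{j\in C\cap\Sc(v)}$, whether or not its entries are sent. Let $Z_i$ be the group of zero-sum tuples supported on $N_i(v)$. Our tuple is a fixed tuple plus independent uniform elements of the groups $Z_i$, $i\in C$. It is therefore uniform on a coset of $\sum_{i\in C}Z_i$.

If $j$ is a route of $i$, then $j\in N_i(v)\cap N_j(v)$. As $C$ is connected, any two elements of $C\cap\Sc(v)$ are linked by a chain of overlapping sets $N_i(v)$. Hence $\sum_{i\in C}Z_i$ is the group of all zero-sum tuples on $C\cap\Sc(v)$. So the tuple is uniform subject to its sum, which is $\sum_i\vc u_i(a)\bmod B$.

Under the pattern $v'$, the PS receives the whole tuple if $a\in\Ac_{v'}$, and a proper subtuple otherwise. Its observation is thus a post-processing of $(\sum_l\vc u_l(a))_{a\in\Ac_{v'}}$. This vector is $\mu_{i,v'}$-private for $i$ by \eqref{eq:gauss} and \eqref{eq:central}. \qed

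For the design \eqref{eq:pricer}, the vector $(\vc u_i(a))_{a\in\Ac_{i,J}}$ is a function of the messages that \pricer{} sends from $i$ to $J$. Likewise, $(\sum_l\vc u_l(a))_{a\in\Ac_{v'}}$ is a function of its uplink messages under $v'$. By \eqref{eq:gauss}, this design is feasible for all budgets that \pricer{} meets.

\section{Minimax optimality: Proofs of Thm.~\ref{thm:main} and Cor.~\ref{cor:dp}}\label{app:main}

Thms.~\ref{thm:error} and \ref{thm:privacy} give $\Ec^*\le\OPT$. For the converse we work in the Hilbert space of random vectors in $\Real^d$, with $\ip{\vc X}{\vc Z}=\E[\vc X^\top\vc Z]$. Spans are taken with real scalar coefficients.

\begin{lemma}\label{lem:angle}
Let $\xiv\sim\mathcal N(0,I_d)$, and let $O$ be an observation with $\nrm{\E[\xiv\mid O]}\le\mu$. Suppose that $\nrm{\vc X}\le R$ and $\ip{\vc X}{\xiv}=R\theta\sqrt d$, where $\theta>\mu/\sqrt d$. Then every square-integrable function $\vc T$ of $O$ and every real $\beta$ satisfy
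\[
\big(\theta-\mu/\sqrt d\big)\,|\ip{\vc T}{\xiv}|\le\mu\,\nrm{\vc T-\beta\vc X}.
\]
\end{lemma}

\begin{proof}
Assume that $\vc T\ne0$. By Cauchy--Schwarz, $|\ip{\vc T}{\xiv}|=|\ip{\vc T}{\E[\xiv\mid O]}|\le\mu\nrm{\vc T}$. Let $\vc T_0$ and $\vc X_0$ be the unit vectors along $\vc T$ and $\vc X$, and let $c_0=\ip{\vc T_0}{\vc X_0}\in[-1,1]$. Then
\[
\frac{\nrm{\vc T-\beta\vc X}}{\nrm{\vc T}}\ge\sqrt{1-c_0^2}=\nrm{\vc X_0-c_0\vc T_0}\ge\frac{\ip{\vc X_0-c_0\vc T_0}{\xiv}}{\sqrt d}\ge\theta-\frac\mu{\sqrt d}.
\]
The two inequalities give the claim.
\end{proof}

Fix a protocol that meets the budgets and has MSE $\Ec<\infty$. By Jensen's inequality we may take the PS to be deterministic. Fix also $\Gamma\in\mathcal G$ and $t\in(0,1)$.

\textbf{Step 1: Random data.} Let $\vc h=(\vc h_i)_{i\in[n]}$ be centered Gaussian with covariance $\Gamma\otimes I_d$. Let $\xiv_1,\dots,\xiv_n$ be standard Gaussian vectors, independent of each other and of $\vc h$. All of these are independent of the seeds and the links. Put
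\[
\vc g_i=\sqrt{1-t}\,\vc h_i+\sqrt t\,\xiv_i,\qquad \x_i=R\,\vc g_i/\|\vc g_i\|.
\]
Let $\gamma=(\E\|\vc g_1\|)^2/d$. Since $\|\vc g_1\|\ge\|\vc g_1\|_1/\sqrt d$, we have $\gamma\ge2/\pi$. Also $\gamma\to1$ as $d\to\infty$. Set $c=R\sqrt{\gamma/d}$ and $\theta=\sqrt{t\gamma}$. Let $\varepsilon\sqrt d$ be the largest finite budget, with $\varepsilon=0$ if there is none. We will choose $t$ so that $\theta>\varepsilon$.

For each pattern $v$, let $\hat\x_v$ be the output under $v$, computed from these data and the same seeds. Let $\vc e_v=\hat\x_v-\bar\x$. Then $\sum_v\Pr(v)\nrm{\vc e_v}^2\le\Ec$.

\textbf{Step 2: The weights.} The vectors $\vc g_i$ are linearly independent. Define $w_i(v)$ by requiring that the projection of $\hat\x_v$ onto their span be $c\sum_iw_i(v)\vc g_i$. The projection of $\x_i$ is $c\vc g_i$, because $\ip{\x_i}{\vc g_i}=cd$ and each $\vc g_l$ is a multiple of $\vc g_i$ plus an independent centered vector.

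The residuals of these projections are functions of $\vc g=(\vc g_i)_i$ and the seeds. Given these, the conditional means of $\vc h_l$ and $\xiv_l$ lie in the span of the $\vc g_i$. So the residuals are orthogonal to every $\vc h_l$ and $\xiv_l$. In particular,
\begin{equation}\label{eq:corr}
\ip{\hat\x_v}{\xiv_i}=R\theta\sqrt d\,w_i(v),\qquad \ip{\x_i}{\xiv_i}=R\theta\sqrt d .
\end{equation}
If $i$ has no route, then $\hat\x_v$ is independent of $\xiv_i$, so $w_i(v)=0$. We may thus define design weights by $w_i(v,C)=w_i(v)$ for $i\in C$, and zero otherwise. The projection of $\vc e_v$ onto the span of the $\vc h_l$ is $c\sqrt{1-t}\sum_i\Delta_i(v)\vc h_i$. Hence
\begin{equation}\label{eq:bias}
\nrm{\E[\vc e_v\mid\vc h]}^2\ge(1-t)\gamma R^2\,\Delta(v)^\top\Gamma\Delta(v).
\end{equation}

\textbf{Step 3: The covariances.} The variables $W_i=(\xiv_i,\omega_i)$ are independent of each other and of $\vc h$. Write $W_C=(W_i)_{i\in C}$. For a slot $a=(v,C)$, define
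\[
\vc r_a=\E[\vc e_v\mid\vc h,W_C]-\E[\vc e_v\mid\vc h],\qquad
D_i\vc r_a=\E[\vc r_a\mid\vc h,W_{\le i}]-\E[\vc r_a\mid\vc h,W_{<i}].
\]
Put $K_i(a,a')=\ip{D_i\vc r_a}{D_i\vc r_{a'}}/d$. This matrix is positive semidefinite. It has the required support, since $D_i\vc r_a=0$ for $i\notin C$. Martingale differences are orthogonal, so $K(a,a')=\ip{\vc r_a}{\vc r_{a'}}/d$.

The clusters of $v$ are disjoint. Therefore $\E[\vc e_v\mid\vc h]$ and the vectors $\vc r_{(v,C)}$ are projections of $\vc e_v$ onto mutually orthogonal subspaces. Bessel's inequality and \eqref{eq:bias} give
\begin{equation}\label{eq:split}
\Ec\ge(1-t)\gamma R^2\,\E\big[\Delta(v)^\top\Gamma\Delta(v)\big]+\piv(K).
\end{equation}

\textbf{Step 4: What privacy implies.} Let $O$ consist of $\vc h$, $(\xiv_l)_{l\ne i}$, and a tuple of messages that is $\mu$-private for node $i$. The first two parts are independent of $\xiv_i$ and determine the data of all other nodes. So the laws of $O$ given any two values of $\xiv_i$ have KL divergence at most $\mu^2/2$. By convexity, $I(\xiv_i;O)\le\mu^2/2$. A law with mean $\vc m$ has divergence at least $\|\vc m\|^2/2$ from $\mathcal N(0,I_d)$. Applying this to the posterior of $\xiv_i$ gives
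\begin{equation}\label{eq:post}
\nrm{\E[\xiv_i\mid O]}\le\mu.
\end{equation}
Let $\tilde\x_l=\x_l-\E[\x_l\mid\vc h]$. By \eqref{eq:corr} and \eqref{eq:post}, Lemma~\ref{lem:angle} applies to $\xiv=\xiv_i$ and $\vc X=\tilde\x_i$.

\textbf{Step 5: The central constraint.} Fix $i$ and $v'$ with $\mu=\mu_{i,v'}$ finite. Let $O$ be as in Step 4, with the uplink messages received under $v'$. For $a=(v,C)\in\Ac_{v'}$, put
\[
\vc F_a=\E[\hat\x_v\mid\vc h,W_C]-\E[\hat\x_v\mid\vc h]=\vc r_a+\frac1n\sum_{l\in C}\tilde\x_l .
\]
Under $v$, the uplink messages of a cluster depend only on the data and seeds of that cluster. Given $\vc h$, the messages of the other clusters are thus independent of $W_C$. So $\vc F_a$ is a function of $\vc h$ and of the messages sent by $C\cap\Sc(v)$ under $v$. Because $a\in\Ac_{v'}$, the same messages are received under $v'$. Hence $\vc F_a$ is a function of $O$. So is $\tilde\x_l$ for $l\ne i$.

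For real coefficients $f=(f_a)_{a\in\Ac_{v'}}$, define
\[
\vc T=\sum_{a=(v,C)}f_a\Big(\vc F_a-\frac1n\sum_{l\in C\setminus\{i\}}\tilde\x_l\Big)=\sum_af_a\vc r_a+\beta\tilde\x_i ,
\]
where $\beta$ is a real number. This is a function of $O$, and $\nrm{\vc T-\beta\tilde\x_i}^2=d\,f^\top Kf$. The inner product $\ip{\vc F_a}{\xiv_i}$ equals $\ip{\hat\x_v}{\xiv_i}$ if $i\in C$, and is zero otherwise. Also $\ip{\tilde\x_l}{\xiv_i}=0$ for $l\ne i$. By \eqref{eq:corr}, $\ip{\vc T}{\xiv_i}=R\theta\sqrt d\,f^\top w_i$. Lemma~\ref{lem:angle} now yields
\begin{equation}\label{eq:feas}
R^2\theta^2(\theta-\varepsilon)^2(f^\top w_i)^2\le\mu^2f^\top Kf .
\end{equation}

\textbf{Step 6: The local constraint.} Fix $i$ and $J$ with $\mu=\mu_{i,J}$ finite. Let $O$ be as in Step 4, with the messages $(M_{ij})_{j\in J}$. For $a=(v,C)\in\Ac_{i,J}$, all routes of $i$ lie in $J$, and in particular $i\notin\Sc(v)$. So $\hat\x_v$ depends on $W_i$ only through $(M_{ij})_{j\in J}$. It follows that
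\[
\vc F'_a=\E[\hat\x_v\mid\vc h,W_i]-\E[\hat\x_v\mid\vc h]=\E[\vc r_a\mid\vc h,W_i]+\tilde\x_i/n
\]
is a function of $O$. By independence, $\E[\vc r_a\mid\vc h,W_i]=\E[D_i\vc r_a\mid\vc h,W_i]$. Take $\vc T=\sum_af_a\vc F'_a$ and $\beta=\sum_af_a/n$, with both sums over $\Ac_{i,J}$. Conditional expectation is a contraction, so
\[
\nrm{\vc T-\beta\tilde\x_i}^2\le\Big\lVert\sum_af_aD_i\vc r_a\Big\rVert_{L^2}^2=d\,f^\top K_if .
\]
Again $\ip{\vc T}{\xiv_i}=R\theta\sqrt d\,f^\top w_i$. Lemma~\ref{lem:angle} gives \eqref{eq:feas} with $K_i$ in place of $K$.

\textbf{Step 7: Conclusion.} Let $b=\theta^2(\theta-\varepsilon)^2/4$. By Steps 5 and 6, the design $(w_i,K_i/b)_i$ is feasible. By \eqref{eq:split}, for every $\Gamma\in\mathcal G$,
\[
\Ec\ge\min\{(1-t)\gamma,\ b\}\ \inf_{\text{feasible designs}}\Big\{R^2\,\E\big[\Delta^\top\Gamma\Delta\big]+\piv(K)\Big\}.
\]
The expression inside the infimum is continuous, affine in $\Gamma$, and convex in the design. The set $\mathcal G$ is compact and convex, and the feasible designs form a convex set. Under these conditions, Sion's theorem \cite{sion} lets us exchange the maximum over $\Gamma$ with the infimum. Thus $\Ec\ge\min\{(1-t)\gamma,b\}\,\OPT$.

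Take $t=0.98$ and use $\gamma\ge2/\pi$ and $\varepsilon\le1/2$. Then $(1-t)\gamma>0.0127$, $\theta>0.789$ and $b>0.0129$, so the minimum exceeds $1/80$. If $\gamma\to1$ and $\varepsilon\to0$, take $t=2\sqrt2-2$ instead. Both terms then tend to $1/(3+2\sqrt2)$. \qed

\begin{proof}[Proof of Cor.~\ref{cor:dp}]
For $\epsilon<1$, privacy with budget $\epsilon/\sqrt{2\log(1.25/\delta)}$ implies $(\epsilon,\delta)$-DP \cite[Thm.~A.1]{dwork}. This gives the upper bound.

The converse above used privacy only through \eqref{eq:post}. We prove \eqref{eq:post} with $\mu=2\epsilon$. Let $\vc m=\E[\xiv_i\mid O]$ and $\eta=\nrm{\vc m}$. Put $Z=\vc m^\top\xiv_i$ and $Z'=\vc m^\top\xiv'$, where $\xiv'$ is a fresh standard Gaussian vector. The laws of $(O,\xiv_i)$ and $(O,\xiv')$ satisfy the $(\epsilon,\delta)$ inequality in both directions. So for $s>0$,
\begin{align*}
\Pr(Z>s)&\le e^{\epsilon}\Pr(Z'>s)+\min\{\delta,\Pr(Z>s)\},\\
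\Pr(Z<-s)&\ge e^{-\epsilon}\Pr(Z'<-s)-\min\{\delta,\Pr(Z'<-s)\}.
\end{align*}
Any real random variable $X$ satisfies $\int_0^\infty\min\{\delta,\Pr(|X|>s)\}\,ds\le\sqrt{\delta\,\E X^2}$. The variable $Z'$ is symmetric, with $\E Z'_+\le\eta/\sqrt{2\pi}$ and $\E Z'^2\le d$. Moreover, $\E Z^2\le\E\|\xiv_i\|^4\le3d^2$. Subtracting and integrating over $s$, we get
\[
\eta^2=\E Z\le\frac{2\sinh\epsilon}{\sqrt{2\pi}}\,\eta+3d\sqrt\delta\le\epsilon\eta+\epsilon^2,
\]
so $\eta\le2\epsilon$. The MSE is therefore at least $1/80$ of the value of \eqref{eq:opt} with the budgets $2\epsilon\le1/2$. Multiplying all $K_i$ by $8\log(1.25/\delta)$ makes a design for these budgets feasible for the budgets in the statement. This gives the lower bound.
\end{proof}

\section{Key alignment: Proof of Thm.~\ref{thm:keys}}\label{app:keys}

\textbf{Privacy.} A link carries one share from each of several independent splittings, and possibly a key. Its law does not depend on the data.

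All uplink messages are functions of the uniform shares $\vc s_{i,b,0}$ and of the arrays $\vc z+\vc k_l$, $l\in\Mc$, where $\vc z=(\vc z_i)_i$. Indeed,
\[
\vc k_l-\vc k_j=(\vc z+\vc k_l)-(\vc z+\vc k_j),\qquad \vc s_{i,b,1}+\vc k_j(i)=\big(\vc z_i+\vc k_j(i)\big)-\vc s_{i,b,0}\bmod B .
\]
Let $\vc k_\Mc$ be the average of all $m$ keys. The differences $\vc k_l-\vc k_\Mc$ are independent of $(\vc z,\vc k_\Mc)$. So under any pattern the PS sees a post-processing of $\vc z+\vc k_\Mc$. This array has mean $(\x_i)_i$ and covariance $\Sigma\otimes I_d$, where $\Sigma=\sigma^2I_n+\frac{\sigma_{\rm key}^2}m(I_n-\one\one^\top/n)$. It is $\mu$-private for every node by \eqref{eq:gauss}, since
\[
(\Sigma^{-1})_{ii}\le\frac1{n\sigma^2}+\frac m{\sigma_{\rm key}^2}=\frac1{\sigma_*^2}=\frac{\mu^2}{4R^2}.
\]

\textbf{Decoding.} For every usable node $i$, the PS obtains $\vc z_i+\vc k_j(i)\bmod B$ for some $j\in H$. If $i\in H\cap\Sc$, this is sent directly with $j=i$. Otherwise two routes of $i$ in $H$ differ in some digit $b$. Their two messages for $(i,b)$ add up to this value, where $j$ is the route with $j_b=1$. Lifting is exact in $L^2$ as $B\to\infty$, as in App.~\ref{app:error}. Since $H$ is connected, the reported differences determine $\bar{\vc k}-\vc k_j$ for all $j\in H$. So the PS can compute $\vc z_i+\bar{\vc k}(i)$.

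\textbf{Error.} Set $w_i=0$ for unusable nodes and $\Delta=w-\one/n$. Since the weights sum to $1$, we have $\|w\|^2=1/n+\|\Delta\|^2$. As $B\to\infty$, the error on given data is therefore at most
\begin{equation}\label{eq:keyerror}
(1+\rho)\frac{d\sigma_*^2}{n^2}+\E\Big[\Big\|\sum_i\Delta_i\x_i\Big\|^2+d\Big(\sigma^2+\frac{\sigma_{\rm key}^2}{|H|}\Big)\|\Delta\|^2;\ F^c\Big]+R^2\Pr(F).
\end{equation}
In Thm.~\ref{thm:keys} we have $\Delta=0$ outside $F$, which proves the bound. \qed

\section{Erd\H{o}s--R\'enyi networks: Proof of Thm.~\ref{thm:er}}\label{app:er}

Let $I=[n]\setminus\Mc$, so that $|I|=\Theta(n)$. Recall that $\sigma_*=2R/\mu$, and note that $d\sigma_*^2\ge16R^2$.

\subsection{Upper bound}

\begin{lemma}\label{lem:giant}
Let $p\le1/2$, and let $X$ be the number of vertices outside a largest component of the random graph $G(L,p)$. Then $\E(1-p)^{-X}\le C_0$ for an absolute constant $C_0$. If $pL\ge13$, then also $\Pr(X\ge L/2)\le e^{-L}$.
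\end{lemma}

\begin{proof}
If $pL<13$, then $(1-p)^{-X}\le e^{26}$. So let $pL\ge13$. If $X\ge L/2$, some union of components has between $L/4$ and $3L/4$ vertices. Hence
\[
\Pr(X\ge L/2)\le\E\big[(1-p)^{-X};X\ge L/2\big]\le2^L\cdot2^Le^{-3pL^2/16}\le e^{-L}.
\]
For $1/p<k<L/2$, the event $X=k$ requires a set of $k$ vertices with no edge leaving it. So
\[
(1-p)^{-k}\Pr(X=k)\le2^k\binom Lke^{-pkL/2}\le\big(2e\,pL\,e^{-pL/2}\big)^k\le2^{-k}.
\]
Finally, $(1-p)^{-X}\le4$ when $X\le1/p$.
\end{proof}

Always outputting $\vc 0$ gives MSE $R^2$, so it suffices to attain the second term of the minimum in \eqref{eq:er}. Let $L=|\Sc|$. Join two nodes $j<l$ of $\Sc$ if $\tau_{jl}=1$. Given $\Sc$, this subgraph of the graph of the pattern is distributed as $G(L,p)$. Let $H$ be a largest component of it.

If $p>1/2$, then except with probability $e^{-\Omega(n)}$ we have $H=\Sc$ and every node has two routes. Thm.~\ref{thm:keys} with $\rho=1/n$ then proves both upper bounds. Assume from now on that $p\le1/2$.

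\textbf{Unusable nodes are rare.} Given $i\notin\Sc$, the links from $i$ to $\Sc$ are independent of $H$. We have
\[
\Pr\big(\mathrm{Bin}(L-k,p)\le1\big)\le(1-p)^{-k}\Pr\big(\mathrm{Bin}(L,p)\le1\big).
\]
By Lemma~\ref{lem:giant}, node $i$ is thus unusable with conditional probability at most $C_0\Pr(\mathrm{Bin}(m-1,pq)\le1)$. Given $i\in\Sc$, node $i$ lies in $H$ if it has an edge to a fixed largest component of the subgraph on $\Sc\setminus\{i\}$. By the same lemma, this fails with probability at most $C_0(1-pq)^{m-1}$. Both bounds are $O(\lambda e^{-\lambda})$.

\textbf{The decoder.} Let $F$ be the event that $L<qm/2$, or $|H|\le L/2$, or fewer than half of the nodes in $I$ are usable. The first two events have total probability $e^{-\Omega(n)}$, by Hoeffding's inequality and Lemma~\ref{lem:giant}. Outside them, $H$ is unique and $p|H|\ge\lambda/4\ge6.5$. The nodes of $I$ are then usable independently, each with probability at least $3/4$ by Chebyshev's inequality. Hence $\Pr(F)=e^{-\Omega(n)}$.

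For each class $Q\in\{\Mc,I\}$, let $u_Q$ be the number of its usable nodes, and give each of them the weight $|Q|/(nu_Q)$. Outside $F$ we have $u_Q\ge q|Q|/4$, so
\[
\|\Delta\|^2=\sum_Q\frac{|Q|(|Q|-u_Q)}{n^2u_Q}\le\frac{4}{qn^2}\,\#\{\text{unusable nodes}\}.
\]
Thus $D=\E[\|\Delta\|^2;F^c]=O(\lambda e^{-\lambda}/n)$.

The joint law of $\Sc$, the subgraph on $\Sc$, and the links from outside $\Sc$ into $\Sc$ is invariant under permutations within each class. Also, $\Delta$ sums to zero on each class. So $\E[\Delta\Delta^\top;F^c]$ is block diagonal, with blocks $a_Q(I_{|Q|}-\one\one^\top/|Q|)$, and $\sum_Qa_Q(|Q|-1)=D$. Consequently
\[
\E\Big[\Big\|\sum_i\Delta_i\x_i\Big\|^2;F^c\Big]\le R^2\sum_Qa_Q|Q|\le2R^2D .
\]
Since $|H|\ge qm/4$ outside $F$, for $\rho\le1$ the bound \eqref{eq:keyerror} is at most
\[
\frac{d\sigma_*^2}{n^2}\Big(1+\rho+O\Big(\frac{n\lambda e^{-\lambda}}{\rho}\Big)+o(1)\Big).
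\]
Taking $\rho=1$ gives the upper bound in \eqref{eq:er}. If $\lambda-\log n-\log\log n\to\infty$, then $n\lambda e^{-\lambda}\to0$, and $\rho=(n\lambda e^{-\lambda})^{1/2}$ gives the factor $1+o(1)$.

\subsection{Lower bound for all protocols}

By Thm.~\ref{thm:main}, it suffices to bound the objective of a feasible design. Taking $\Gamma$ to be the outer product of a sign vector with itself gives $\tiv\ge R^2(\sum_i|\E w_i(v)-1/n|)^2$. So either $\tiv=\Omega(R^2)$ and we are done, or
\begin{equation}\label{eq:mass}
\sum_{i\in I}|\E w_i(v)|\ge|I|/(2n)=\Omega(1).
\end{equation}
Assume \eqref{eq:mass}, and put $V=\piv/d$.

\textbf{A dual inequality.} Let $G=(\tau_{ij})_{i,j}$, and let $\E_\Sc$ denote expectation over the uplinks with $G$ fixed. We claim that any functions $\phi_i(G,\Sc)$ satisfy
\begin{equation}\label{eq:dual}
\sigma_*\sum_{i\in I}\big|\E[\phi_iw_i(v)]\big|\le\Big(V\sum_{i,l\in I}\E\big|\E_\Sc[\phi_i\phi_l]\big|\Big)^{1/2}.
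\end{equation}
Realize $K$ as the Gram matrix of Euclidean vectors $z_a$, and let $z_v=\sum_Cz_{(v,C)}$. Different clusters of $v$ give orthogonal vectors, so $\E\|z_v\|^2=V$.

Fix $G$, and let $v'$ be the pattern that arises when all $m$ uplinks work. The set $\Ac_{v'}$ contains every slot of every pattern that can arise from $G$. Testing \eqref{eq:central} with the coefficients $f_{(v,C)}=\Pr(\Sc)\phi_i(G,\Sc)$, where $v$ is the pattern of $(G,\Sc)$, gives $\sigma_*|\E_\Sc[\phi_iw_i(v)]|\le\|\E_\Sc[\phi_iz_v]\|$. Let $e_i$ be a unit vector along $\E_\Sc[\phi_iz_v]$. Then
\[
\sum_{i\in I}\big\|\E_\Sc[\phi_iz_v]\big\|=\E_\Sc\Big[z_v^\top\sum_{i\in I}\phi_ie_i\Big]\le\big(\E_\Sc\|z_v\|^2\big)^{1/2}\Big(\sum_{i,l\in I}\big|\E_\Sc[\phi_i\phi_l]\big|\Big)^{1/2}.
\]
Averaging over $G$ and applying Cauchy--Schwarz proves \eqref{eq:dual}.

With $\phi_i=1$, \eqref{eq:mass} and \eqref{eq:dual} give $V=\Omega(\sigma_*^2/n^2)$. This suffices when $\lambda>2\log n$. So assume that $\lambda\le2\log n$, and hence $p=O(\log n/n)$. It remains to show that $V=\Omega(\sigma_*^2\lambda e^{-\lambda}/n)$.

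\textbf{Test functions.} Fix $i\in I$. For $j\in\Mc$ let $y_j=(\tau_{ij}-p)/(1-p)$. These variables are independent and centered, with $\E y_j^2=p/(1-p)$ and $\E|y_j|=2p$. For $T\subseteq\Mc$, write $y_T=\prod_{j\in T}y_j$ and $\tau_T=\prod_{j\in T}\tau_j$. Put
\[
r=\frac{pq}{1-p},\qquad \kappa=\frac{mr}{1+r}\ge\lambda,\qquad c_T=(-1)^{|T|}\Big(1-\frac{|T|}{\kappa}\Big).
\]
For $z\in[0,1]$, define
\[
\Phi(z)=\prod_{j\in\Mc}(1-z\tau_jy_j),\qquad \Psi_i(z)=\Phi(z)-\frac z\kappa\Phi'(z)=\sum_Tc_Tz^{|T|}\tau_Ty_T .
\]
Each route of $i$ contributes a factor $1-z$ to $\Phi$. So $\Psi_i(1)=0$ whenever $i$ has at least two routes. Our test function is
\begin{equation}\label{eq:phi}
\phi_i=\sum_{k\ge0}\big(\Psi_i(q^k)-\E_\Sc\Psi_i(q^k)\big)=\sum_{T\ne\emptyset}c_T\,\frac{\tau_T-q^{|T|}}{1-q^{|T|}}\,y_T .
\end{equation}
The pattern reveals $y_j$ for $j\in\Sc$, and leaves the other $y_j$ independent and centered. Hence $\E[y_T\mid v]=\tau_Ty_T$, and so $\E[\phi_i\mid v]=\Psi_i(1)-1$. It follows that
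\begin{equation}\label{eq:identity}
\E w_i(v)=\E[\Psi_i(1)w_i(v)]-\E[\phi_iw_i(v)].
\end{equation}

\textbf{Second moments.} The products $y_T$ are orthogonal and independent of the uplinks. Let $N\sim\mathrm{Bin}(m,r/(1+r))$, which has mean $\kappa$. Then
\[
A:=\E\Psi_i(1)^2=\sum_Tc_T^2r^{|T|}=(1+r)^m\,\frac{\operatorname{Var}N}{\kappa^2}\le\frac{e^{\lambda/(1-p)}}{\lambda}=O(e^\lambda/\lambda),
\]
since $\lambda p=O(1)$. In the same way, \eqref{eq:phi} gives $\E\phi_i^2\le A/(1-q)$.

\textbf{Cross terms.} Write $\tau_j=q+\sqrt{q(1-q)}\,\chi_j$. The products $\chi_U$, $U\subseteq\Mc$, are orthonormal. The coefficient of $\chi_U$ in $\Phi(z)$ is
\[
\prod_{j\in U}\big(-z\sqrt{q(1-q)}\,y_j\big)\prod_{j\in\Mc\setminus U}(1-zqy_j).
\]
The factors $1-zqy_j$ are nonnegative with mean $1$, so this coefficient has mean absolute value at most $(zp)^{|U|}$. By the product rule, the corresponding bound for $z\Phi'(z)$ is $(|U|+2\lambda)(zp)^{|U|}$. For $U\ne\emptyset$, the bound for $\Psi_i(z)$ is therefore $(3+|U|)(zp)^{|U|}\le2(2zp)^{|U|}$. Summing over $z=q^k$, we find that the coefficients of $\phi_i$ satisfy
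\[
\hat\phi_i(\emptyset)=0,\qquad \E|\hat\phi_i(U)|\le\frac{2(2p)^{|U|}}{1-q}.
\]
They depend only on the links from $i$ to $\Mc$, so they are independent for different $i\in I$. For $i\ne l$, Parseval's identity gives
\[
\E\big|\E_\Sc[\phi_i\phi_l]\big|\le\sum_{U\ne\emptyset}\E|\hat\phi_i(U)|\;\E|\hat\phi_l(U)|\le\frac{4\big((1+4p^2)^m-1\big)}{(1-q)^2}=O(\lambda^2/n).
\]
Hence the right-hand side of \eqref{eq:dual} is $O\big((Vne^\lambda/\lambda)^{1/2}\big)$.

\textbf{Nodes with one route.} The product $\Psi_i(1)w_i(v)$ vanishes unless $i$ has exactly one route. In that case the diagonal of \eqref{eq:local} gives $\sigma_*^2w_i(v)^2\le K_i(a,a)$, where $a$ is the slot of $v$ containing $i$. By Cauchy--Schwarz,
\[
\sigma_*\sum_{i\in I}\big|\E[\Psi_i(1)w_i(v)]\big|\le(nAV)^{1/2}=O\big((Vne^\lambda/\lambda)^{1/2}\big).
\]
Combining the last two bounds with \eqref{eq:mass} and \eqref{eq:identity}, we get $\sigma_*^2=O(Vne^\lambda/\lambda)$. This completes the proof of \eqref{eq:er}.

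\subsection{Lower bound for \pricer}

Take $\x_i=\pm R\vc e$ for a unit vector $\vc e$, with the sign of $S_i-1$. The squared bias of \pricer{} is then $\frac{R^2}{n^2}(\sum_i|S_i-1|)^2$. This is $\Omega(R^2)$ unless $\sum_{i\in I}S_i\ge|I|/2$, so assume the latter. The link budgets force $\sigma_{ij}\ge\sigma_*\alpha_{ij}$ for $i\ne j$. Two applications of Cauchy--Schwarz bound the privacy-induced variance from below by
\[
\frac{d\sigma_*^2}{n^2}\sum_{i\in I}pq\sum_{j\in\Mc}\alpha_{ij}^2\ \ge\ \frac{d\sigma_*^2}{n^2\lambda}\sum_{i\in I}S_i^2\ \ge\ \frac{d\sigma_*^2|I|}{4n^2\lambda}.
\]
This proves \eqref{eq:pricerlb}. \qed

\end{document}
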